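\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\algo}{\boldsymbol{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Reg}{\mathbf{Regret}}
\newcommand{\Unf}{\mathbf{Unfair}}
\newcommand{\Short}{\mathbf{Shortfall}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Exact Fairness under an Unknown Metric\\ with a Constant Number of Violations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear contextual bandits under individual fairness constraints given by an unknown Mahalanobis metric, in the model of \citet{GJKR18}. With $k$ actions in dimension $d$, their algorithm has $\sqrt T$-type regret and violates the constraints by more than $\epsilon$ on $O(k^2d^2\log(d/\epsilon))$ rounds, where $\epsilon$ shrinks polynomially with the horizon $T$. We give a polynomial-time algorithm, with a smaller regret bound, that is \emph{exactly} fair on all but $O(d^2)$ rounds once $T$ exceeds a small polynomial in the other parameters. This number depends on neither $T$ nor $k$, and we show that it is optimal. The algorithm needs to be shown only one violated pair per unfair round. We also consider an auditor who says only whether some violation occurred. For full-rank metrics $O(d^2)$ violations still suffice, using an inefficient algorithm, while for singular metrics exponentially many are necessary.
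\end{abstract}

\section{Introduction}

Individual fairness \citep{DHPRZ12} asks that two people who are close under a task-specific metric be served with nearly equal probability. Unlike a constraint on group averages, it makes a promise to each person. The obstacle to using it is that someone has to supply the metric.

\citet{GJKR18} proposed learning the metric from complaints. A bandit algorithm makes decisions, and an auditor, who need not be able to state a single distance, points out which pairs were treated unfairly. They showed that an unknown Mahalanobis metric is compatible with $\sqrt T$ regret to the best fair policy, with a number of significant violations that is logarithmic in $T$.

In this model each violation is a wrong done to someone, so it matters how many are really needed. The existing bound grows with the horizon and with the square of the number of individuals per round. It ignores violations below a threshold $\epsilon$, so it allows the auditor to object on every round. It also relies on a complete list of the violated pairs, and \citet{GJKR18} ask what is possible with a partial list, or with no list at all. In this paper we determine the number of violations needed for long horizons, and we answer both questions.

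\subsection{Our Results and Techniques}

In each of $T$ rounds the learner sees $k$ adversarially chosen contexts in $\mathbb R^d$ and picks selection probabilities $\pi^t$. The round is \emph{unfair} if $|\pi^t_i-\pi^t_j|>\|Ax^t_i-Ax^t_j\|_2$ for some pair, by however little. The matrix $A$ is unknown and has operator norm at most $B$, where $B\ge1$. We write $\Lambda=\log(kdB)$.

\medskip\noindent
\textbf{Theorem} (Informal; see Theorem~\ref{thm:main}). Suppose that on each unfair round the auditor names one violated pair of its choice. There is a polynomial-time algorithm with the following guarantees.
\begin{enumerate}
\item (Learning) With probability $1-\delta$, its regret to the best fair policy is $O(d^2\Lambda+d\sqrt T\log(T/\delta))$.
\item (Fairness) With probability $1$, it has $O(d^2\Lambda)$ unfair rounds, whatever $T$ is. For any fixed $c>0$, it has $O(d^2)$ unfair rounds when $T\ge d^2(kdB)^c$.
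\end{enumerate}

The table compares this with Theorems 3 and 4 of \citet{GJKR18} at their choice $\epsilon=1/(k^3T)$.
\begin{center}
\begin{tabular}{lll}
\hline
 & \citet{GJKR18} & This paper\\
\hline
Auditor reports & all violated pairs & one violated pair\\
Violations counted & those larger than $\epsilon$ & all\\
Rounds with a violation & $O(k^2d^2(\Lambda+\log T))$ & $O(d^2)$, or $O(d^2\Lambda)$ for small $T$\\
Regret beyond $d\sqrt T\log(T/\delta)$ & $O(k^2d^2(\Lambda+\log T))$ & $O(d^2\Lambda)$\\
\hline
\end{tabular}
\end{center}
Their bound also applies to the number of violated \emph{pairs}. In that measure we obtain $O(k^2d^2)$, which removes the threshold and the logarithm but retains the factor $k^2$.

The number of unfair rounds is optimal. Any algorithm with regret at most a small constant times $T/d$ has $\Omega(d^2)$ of them, even with two actions and a known reward function. When the reward function is known we determine the tradeoff itself. For regret budgets $\cR$ between $\mathrm{poly}(k,d,B)\log\log T$ and a constant times $T/d$, the worst-case number of unfair rounds is
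\[
\Theta\Big(d^2\log\Big(2+\frac{\log T}{\log\cR}\Big)\Big)\qquad\text{(Corollary~\ref{cor:tradeoff}).}
\]

We then weaken the auditor to a single bit, saying whether the round was fair. Here the answer depends on the rank of the metric.
\begin{itemize}
\item If $A^\top A$ may be singular, every algorithm has linear regret or at least $\min\{2^{\Omega(\min(k,d))},T/4\}$ unfair rounds (Theorem~\ref{thm:bitlower}).
\item If $A^\top A\succeq B^{-2}I$, then $O(d^2)$ unfair rounds and $O(d\sqrt T\log T)$ regret are again achievable for $T\ge\mathrm{poly}(k,d,B)$ (Theorem~\ref{thm:bit}). This algorithm takes time exponential in $d^2$.
\end{itemize}

The main theorem rests on an asymmetry. Underestimating a distance costs only regret, of which we can afford $\sqrt T$. So we guess each distance at a very low quantile, roughly $T^{-1/2}$, of a version space of metrics. A violation then divides the volume of the version space by roughly $\sqrt T$. The volume can shrink by only $T^{O(d^2)}$ in all, so $\log T$ cancels from the count. All pairs share one version space, which removes the factor $k^2$. Low-quantile guessing comes from the pricing literature, and our estimator is an adaptation of that of \citet{LPS21}.

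The one-bit result needs further ideas, because a violation can no longer be attributed to a pair. We use the triangle inequality to show that, whenever the learner may be losing reward, it can build a \emph{test} policy that overreaches on essentially one pair. A test might still be rejected because of some other pair. In that case one of two explicit \emph{decoy} policies would also be rejected, and decoys can be rejected only $O(d^2)$ times. By playing decoys much more often than tests, the learner ensures that, with high probability, rejected tests mean what they appear to mean.

\subsection{Additional Related Work}

From \citet{GJKR18} we take the model, the use of a linear program with estimated distances, the observation that only its tight constraints matter, and the combination with the confidence sets of \citet{APS11}. \citet{BJW20} introduced the auditor who reports one pair, and dropped the parametric assumption on the metric. That line was continued by \citet{BR23} and by \citet{Bec24}, who obtains $O(\sqrt T)$ regret and $O(T^{3/4})$ violations with an oracle-efficient algorithm. These papers allow far more general metrics than we do, but they compete with a fixed class of policies, count only violations above a threshold, and have violation bounds polynomial in $T$. \citet{Ilv20} learns a metric from direct queries, and \citet{XWJZY26} study bandits under a known metric with constraints across the whole context space. We know of no earlier improvement to the bounds of \citet{GJKR18} in their own model.

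The estimator used by \citet{GJKR18} is the contextual search algorithm of \citet{LPV17}. Searching so as to overshoot rarely is due to \citet{KL03} in one dimension, and to \citet{PS18} and \citet{LPS21} with contexts. The last of these obtains pricing regret $O(d\log\log T+d\log d)$. Its doubly exponential scales, inflated version spaces and low quantiles all reappear in Section~\ref{sec:estimator}. We change the starting scale, which is what removes the dependence on $T$. Theorem~\ref{thm:lower} follows the phase argument in the lower bound of \citet{KL03}.

In Section~\ref{sec:bit}, the determinant argument is of the kind used to bound eluder dimension \citep{RV13}. For pricing with corrupted feedback, \citet{CS26} also combine such an argument with several independent stores of evidence and with randomized checks. In their setting each bit concerns one known direction, so the problem of attribution does not arise.

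\section{Model and Preliminaries}

\subsection{Linear Contextual Bandits}

Throughout, $k\ge2$, $T\ge16$, $\delta\in(0,1)$, and logarithms are natural unless marked. There is an unknown $\theta\in\mathbb R^d$ with $\|\theta\|_2\le1$. In round $t$ an adversary, who may use the entire past, presents contexts $x^t_1,\dots,x^t_k$ of norm at most $1$. The learner chooses, possibly at random, a policy $\pi^t$ in
\[
\Pi=\Big\{\pi\in\mathbb R^k:\ \pi\ge0,\ \sum_i\pi_i\le1\Big\}.
\]
Action $i^t$ is drawn from $\pi^t$. Any leftover probability goes to a null action with context $0$. The learner observes a reward $Y^t$ whose conditional mean is $\ip{\theta}{x^t_{i^t}}$ and whose noise is conditionally $1$-subgaussian. We write $\bar r^t_i=\ip{\theta}{x^t_i}$. All of our statements and proofs remain valid if $\Pi$ is defined with $\sum_i\pi_i=1$.

\subsection{Fairness Constraints and Feedback}

Let $\bar d^t_{ij}$ be the true distance between $x^t_i$ and $x^t_j$. For a symmetric nonnegative array $c$, call a vector $f\in\mathbb R^k$ \emph{$c$-Lipschitz} if $|f_i-f_j|\le c_{ij}$ for all $i\ne j$.

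\begin{definition}
A vector is \emph{fair} in round $t$ if it is $\bar d^t$-Lipschitz. $\Unf$ denotes the number of rounds in which $\pi^t$ is not fair.
\end{definition}

\begin{definition}
After each round, a \emph{one-bit auditor} reports whether $\pi^t$ was fair. A \emph{one-pair auditor} does the same, and in an unfair round also names an adversarially chosen pair with $|\pi^t_i-\pi^t_j|>\bar d^t_{ij}$.
\end{definition}

The oracle of \citet{GJKR18} can simulate either auditor. Their $\epsilon$-fairness loss is at most $\binom k2\Unf$ for every $\epsilon\ge0$.

\subsection{Regret to the Best Fair Policy}

Let $LP(r,c)$ be the problem of maximizing $\ip r\pi$ over $c$-Lipschitz $\pi\in\Pi$, and let $\val(r,c)$ be its value. The uniform policy is always feasible. The regret is
\[
\Reg=\sum_{t=1}^T\big(\val(\bar r^t,\bar d^t)-\ip{\bar r^t}{\pi^t}\big).
\]
Our algorithms for learning the metric are handed an \emph{objective} $r^t\in[-1,1]^k$ together with the contexts. The objective may depend arbitrarily on the past. We measure their performance by
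\[
\Short=\sum_{t=1}^T\big(\val(r^t,\bar d^t)-\ip{r^t}{\pi^t}\big).
\]
Each term is at most $2$, and the shortfall equals the regret when $r^t=\bar r^t$.

\subsection{Mahalanobis Distance}

We assume $\bar d^t_{ij}=\|A(x^t_i-x^t_j)\|_2$, where $G=A^\top A\preceq B^2I$ and $B\ge1$. The learner knows $B$ and $T$. Symmetric $d\times d$ matrices with the Frobenius inner product form a Euclidean space of dimension $m=d(d+1)/2$, and
\[
(\bar d^t_{ij})^2=\ip G{u^t_{ij}},\qquad u^t_{ij}=(x^t_i-x^t_j)(x^t_i-x^t_j)^\top,\qquad\|u^t_{ij}\|_F\le4 .
\]
We drop the superscript $t$ when discussing one round.

\section{Warmup: The Known Objective Case}\label{sec:known}

In this section the objectives are given and the auditor reports one pair.

\subsection{Outline of the Solution}

The algorithm guesses all distances from one shared estimator and solves the linear program with those guesses. It then makes at most one report to the estimator. In an unfair round, the guess for the named pair was too high. In a fair round, the guess for every tight constraint was not too high, and we report the tight pair about which the estimator was least certain. That pair's uncertainty bounds the shortfall of the round. A parameter $R\ge2$ sets how cautious the guesses are.

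\subsection{The Distance Estimator}\label{sec:estimator}

Let $R_\ell=R^{2^\ell}$, and let $L$ be the least $\ell\ge1$ with $R_\ell^2\ge T$. Thus $L=O(\log(2+\log T/\log R))$. Define widths and margins by
\[
w_0=\infty,\qquad w_\ell=\frac1{k^4R_\ell^4}\quad(1\le\ell\le L),\qquad z_\ell=\frac{w_{\ell+1}}{4mR_\ell}\quad(0\le\ell<L).
\]
The estimator stores true statements about $G$, each either an \emph{upper report} $\ip Gu\le y$ or a \emph{lower report} $\ip Gu\ge y$. For $z\ge0$, let $K(z)$ be the polytope of symmetric matrices $H$ with entries in $[-2B^2,2B^2]$ that satisfy $\ip Hu\le y+z$ for each upper report and $\ip Hu\ge y-z$ for each lower report. Write $K_\ell=K(z_\ell)$. Then $G\in K(0)\subseteq K_\ell$.

To guess $\ip Gu$, compute the minimum $y^-$ and maximum $y^+$ of $\ip Hu$ over $K(0)$.
\begin{itemize}
\item If $y^+-y^-\le w_L$, the guess has \emph{scale} $L$ and equals $\max\{0,y^-\}$.
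\item Otherwise its scale is the $\ell<L$ with $w_{\ell+1}<y^+-y^-\le w_\ell$. Choose $q$ such that, for $H$ uniform in $K_\ell$,
\begin{equation}\label{eq:quantile}
\frac1{4R_\ell}\le\Pr\big[\ip Hu\le q\big]\le\frac1{2R_\ell}.
\end{equation}
The guess is $\max\{0,\ y^-,\ q+z_\ell\}$.
\end{itemize}
A report always concerns a guess $y$ made since the previous report, and it inherits the scale of that guess. Upper reports are made only when $y>\ip Gu$. Let $\Gamma=\log(32dmk^4B^2)=O(\Lambda)$.

\begin{lemma}\label{lem:estimator}
There are no upper reports at scale $L$. At each scale $\ell<L$ there are at most $m(9+\Gamma/\log R_\ell)$ upper reports and at most $4R_\ell\, m(\Gamma+9\log R_\ell)$ lower reports.
\end{lemma}
\begin{proof}
If the entries of $H-G$ are at most $z_\ell/(4d)$ in absolute value, then $|\ip{H-G}u|\le z_\ell$ whenever $\|u\|_F\le4$. Every such $H$ therefore stays in $K_\ell$ forever. So $K_\ell$, which never grows, loses volume over the whole run by a factor of at most
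\[
(8dB^2/z_\ell)^m=\exp\big(m(\Gamma+9\log R_\ell)\big).
\]

A lower report at scale $\ell<L$ has $y-z_\ell\ge q$. By \eqref{eq:quantile} it multiplies the volume of $K_\ell$ by at most $1-1/(4R_\ell)\le e^{-1/(4R_\ell)}$. This gives the bound on lower reports.

An upper report has $y>\ip Gu\ge\max\{0,y^-\}$. Hence its scale is some $\ell<L$, and $y=q+z_\ell$. It confines $K_\ell$ to $\{\ip Hu\le q+2z_\ell\}$. If a linear functional has range of length $w$ on a convex body in $\mathbb R^m$, then its density under the uniform measure is at most $m/w$. This holds because the body contains the two cones that join any level section to a minimizer and to a maximizer. Here $w>w_{\ell+1}$, since $K(0)\subseteq K_\ell$. The surviving fraction of $K_\ell$ is thus at most
\[
\frac1{2R_\ell}+\frac{2z_\ell m}{w_{\ell+1}}=\frac1{R_\ell},
\]
which gives the bound on upper reports.
\end{proof}

\subsection{The Algorithm}

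\noindent\textbf{Algorithm $\algo_{\mathrm{pair}}(R)$.} In each round, given the contexts and the objective $r$:
\begin{enumerate}
\item For each pair $i<j$, obtain a guess $y_{ij}$ for $\ip G{u_{ij}}$, and set $\hat d_{ij}=\hat d_{ji}=\sqrt{y_{ij}}$.
\item Play an optimal solution $\pi$ of $LP(r,\hat d)$. Call a pair \emph{tight} if $|\pi_i-\pi_j|=\hat d_{ij}$.
\item If the auditor names $(i,j)$, make the upper report $\ip G{u_{ij}}\le y_{ij}$.
\item If the round is fair and some pair is tight, take a tight pair $(i,j)$ of smallest scale and make the lower report $\ip G{u_{ij}}\ge y_{ij}$.
\end{enumerate}
The reports are valid. In step 3 we have $\hat d_{ij}\ge|\pi_i-\pi_j|>\bar d_{ij}$, and in step 4 we have $\hat d_{ij}=|\pi_i-\pi_j|\le\bar d_{ij}$.

\begin{theorem}\label{thm:knownfair}
$\algo_{\mathrm{pair}}(R)$ satisfies $\Unf\le m\,(9L+2\Gamma/\log R)$.
\end{theorem}
\begin{proof}
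Each unfair round produces an upper report. Sum the bound of Lemma~\ref{lem:estimator} over $\ell<L$, using $\log R_\ell=2^\ell\log R$.
\end{proof}

To bound the shortfall we need to know how the linear program responds to errors in the distances. The next two lemmas are a variant of Lemmas 3 and 4 of \citet{GJKR18}.

\begin{lemma}\label{lem:round}
For $\pi\in\Pi$ and $\epsilon\ge0$ there is $\pi'\in\Pi$ with $\|\pi-\pi'\|_1\le k^2\epsilon$ and $|\pi'_i-\pi'_j|\le(|\pi_i-\pi_j|-\epsilon)_+$ for all $i,j$.
\end{lemma}
\begin{proof}
Sort the coordinates. Keep the smallest fixed, and replace each gap $g$ between consecutive coordinates by $(g-\epsilon)_+$. The claim about differences follows from $\sum_s(g_s-\epsilon)_+\le(\sum_sg_s-\epsilon)_+$. The coordinates stay nonnegative, and the total mass removed is at most $\binom k2\epsilon$. Return this mass in equal shares, which changes no difference.
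\end{proof}

\begin{lemma}\label{lem:tight}
Let $r\in[-1,1]^k$ and let $\pi$ be optimal for $LP(r,\hat d)$. If $\bar d_{ij}\le\hat d_{ij}+\epsilon$ for every tight pair, then $\val(r,\bar d)\le\ip r\pi+k^2\epsilon$.
\end{lemma}
\begin{proof}
The policy $\pi$ remains optimal when the constraints of the non-tight pairs are deleted, since a small step toward a better solution would be feasible for $LP(r,\hat d)$. Apply Lemma~\ref{lem:round} to an optimal solution of $LP(r,\bar d)$. The result satisfies the remaining constraints and has value at least $\val(r,\bar d)-k^2\epsilon$.
\end{proof}

\begin{theorem}\label{thm:knownregret}
$\algo_{\mathrm{pair}}(R)$ satisfies $\Short=O\big(d^2R(\Lambda+\log R)+d^2L\big)$. In particular, if $\theta$ is known and $R=2$, both $\Reg$ and $\Unf$ are $O(d^2(\Lambda+\log\log T))$.
\end{theorem}
\begin{proof}
Unfair rounds contribute $O(m(L+\Gamma))$ by Theorem~\ref{thm:knownfair}. A fair round with no tight pair contributes nothing, by Lemma~\ref{lem:tight}. Every other round makes a lower report at some scale $\ell$. If $\ell=0$, its shortfall is at most $2$. If $\ell\ge1$, every tight pair has scale at least $\ell$, and so
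\[
\bar d_{ij}^{\,2}\le y^+\le y^-+w_\ell\le\hat d_{ij}^{\,2}+w_\ell .
\]
Lemma~\ref{lem:tight} with $\epsilon=\sqrt{w_\ell}$ then bounds the shortfall of the round by $R_\ell^{-2}$. By Lemma~\ref{lem:estimator}, the fair rounds contribute at most
\[
8Rm(\Gamma+9\log R)+\sum_{\ell=1}^{L-1}\frac{4m(\Gamma+9\log R_\ell)}{R_\ell}+\frac T{R_L^2}=O\big(mR(\Gamma+\log R)\big).\qedhere
\]
\end{proof}

\section{The Full Algorithm}\label{sec:full}

\subsection{Outline of the Solution}

When $\theta$ is unknown, we use upper confidence bounds on the rewards as the objective. The regret then exceeds the shortfall by about $d\sqrt T$. Since we pay this amount anyway, we can raise $R$ until the shortfall is of the same order. For such $R$ and large $T$, Theorem~\ref{thm:knownfair} gives $O(d^2)$ unfair rounds.

\subsection{Confidence Intervals}

Let $V^t=I+\sum_{s<t}x^s_{i^s}(x^s_{i^s})^\top$ and $\tilde\theta^t=(V^t)^{-1}\sum_{s<t}Y^sx^s_{i^s}$. Writing $\|x\|_M=\sqrt{x^\top Mx}$, put
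\[
\sigma^t_i=\|x^t_i\|_{(V^t)^{-1}}\in[0,1],\qquad\omega=1+\sqrt{d\log(1+T)+2\log(1/\delta)}.
\]

\begin{lemma}[{\citealp[Theorem 2 and Lemma 11]{APS11}}]\label{lem:aps}
With probability at least $1-\delta$, $\|\tilde\theta^t-\theta\|_{V^t}\le\omega$ for all $t\le T$. Moreover, $\sum_t(\sigma^t_{i^t})^2\le2d\log(1+T)$ always holds.
\end{lemma}

Let $\hat r^t_i$ be $\ip{\tilde\theta^t}{x^t_i}+\omega\sigma^t_i$, clipped to $[-1,1]$.

\begin{lemma}\label{lem:optimism}
For any algorithm run with objectives $\hat r^t$, with probability at least $1-2\delta$,
\[
\Reg\le\Short+O\big(d\sqrt T\log(T/\delta)\big).
\]
\end{lemma}
\begin{proof}
On the event of Lemma~\ref{lem:aps}, $\bar r^t\le\hat r^t\le\bar r^t+2\omega\sigma^t$ coordinatewise. Policies are nonnegative, so $\val(\bar r^t,\bar d^t)\le\val(\hat r^t,\bar d^t)$. Therefore
\[
\Reg\le\Short+2\omega\sum_t\ip{\sigma^t}{\pi^t}.
\]
The variables $\ip{\sigma^t}{\pi^t}-\sigma^t_{i^t}$ are martingale differences in $[-1,1]$. By the Azuma--Hoeffding and Cauchy--Schwarz inequalities, with probability at least $1-\delta$ the last sum is at most $\sqrt{2T\log(1/\delta)}+\sqrt{2dT\log(1+T)}$.
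\end{proof}

\subsection{The Algorithm}

Algorithm $\algo_{\mathrm{full}}$ runs $\algo_{\mathrm{pair}}(R)$ with the objectives $\hat r^t$ and with
\[
R=\max\Big\{2,\ \frac{\sqrt T}{d\Lambda}\Big\}.
\]

\begin{theorem}\label{thm:main}
Against a one-pair auditor, $\algo_{\mathrm{full}}$ satisfies
\[
\Reg=O\big(d^2\Lambda+d\sqrt T\log(T/\delta)\big)
\]
with probability at least $1-\delta$, and
\[
\Unf=O\Big(d^2\Big(1+\frac{\Lambda}{\log R}\Big)\Big)
\]
with probability $1$. The latter bound is $O(d^2\Lambda)$ for every $T$, and is $O(d^2)$ if $T\ge d^2(kdB)^c$ for a fixed $c>0$. These guarantees can be achieved in time polynomial in $k,d,T,\log B$ and $\log(1/\delta)$.
\end{theorem}
\begin{proof}
We have $\log T\le2\log(Rd\Lambda)\le2\log R+4\Lambda$, so $L=O(1+\Lambda/\log R)$. Theorem~\ref{thm:knownfair} now gives the bound on $\Unf$. If $T\ge d^2(kdB)^c$, then $\log R\ge\max\{\log2,\ c\Lambda/2-\log\Lambda\}=\Omega(\Lambda)$.

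By Theorem~\ref{thm:knownregret}, the shortfall is $O(d^2\Lambda)$ if $R=2$, and $O(d\sqrt T\log T+d^2\Lambda)$ otherwise. Apply Lemma~\ref{lem:optimism}, after dividing $\delta$ by a constant. The running time is treated in Appendix~\ref{app:time}.
\end{proof}

\section{One-Bit Feedback}\label{sec:bit}

In this section the auditor reports one bit, and we assume $B^{-2}I\preceq G\preceq B^2I$. Theorem~\ref{thm:bitlower} shows that the lower bound on $G$ cannot simply be dropped.

\subsection{Outline of the Solution}

Suppose again that every distance is guessed at a low quantile. A violation shows that \emph{some} distance lies below its quantile, and by a union bound this still eliminates most of the version space. But the version space is no longer convex. Most of it may agree on distances that are too small, while the truth lies in a tiny minority. A cautious learner would then lose reward forever without hearing a complaint.

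So the learner must sometimes exceed its guesses, and it must know whom to blame if it is then rejected. We first construct tests that overreach on essentially one pair. If such a test is rejected while its two decoys are fair, we obtain a very accurate measurement of that pair's distance. Fewer than $2m$ such measurements can occur. We then show that if no test is available, the cautious policy is nearly optimal.

\subsection{Tests and Decoys}

Fix $R\ge2$ and set
\[
p=\frac1{k^2R},\quad\kappa=2B^2,\quad\tau=\frac1{8k^4T},\quad\nu=\frac{\tau^4}{1000mB^4},\quad\beta=\frac\nu{3\kappa k},\quad\eta=\frac\beta k,\quad\zeta=\frac{\eta^2}{8d}.
\]
Note that $\eta<\beta<\nu<\tau$. Let $\cH$ be the set of symmetric matrices with entries in $\zeta\mathbb Z$ and $(2B)^{-2}I\preceq H\preceq B^2I$. Then
\[
\log|\cH|\le D:=m\log(1+2B^2/\zeta)=O(d^2\log(kdBT)).
\]
For $H\in\cH$ write $h_{ij}=\sqrt{\ip H{u_{ij}}}$, which is a pseudometric on the actions of the current round. Let $H^*$ be obtained by rounding each entry of $G-d\zeta I$ to the nearest multiple of $\zeta$. Then $G-(\eta^2/4)I\preceq H^*\preceq G$. So $H^*\in\cH$, and in every round
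\begin{equation}\label{eq:net}
h^*_{ij}\le\bar d_{ij}\le h^*_{ij}+\eta .
\end{equation}

Fix a round and a nonempty \emph{version space} $\cV\subseteq\cH$. Let $c_{ij}$ be the $\lceil p|\cV|\rceil$-th smallest of the values $h_{ij}$ for $H\in\cV$, counted with multiplicity. Less than a $p$ fraction of $\cV$ has $h_{ij}<c_{ij}$, and at least a $p$ fraction has $h_{ij}\le c_{ij}$. Let $\rho$ be the shortest-path pseudometric of the complete graph on $[k]$ with edge lengths $c$. A vector is $c$-Lipschitz exactly when it is $\rho$-Lipschitz. Since $c_{ij}\ge\|x_i-x_j\|_2/(2B)$ for all pairs, the same lower bound holds for $\rho_{ij}$. Therefore
\begin{equation}\label{eq:kappa}
\bar d_{ij}\le\kappa\rho_{ij},\qquad h_{ij}\le\kappa\rho_{ij}\quad\text{for all }H\in\cH.
\end{equation}
Let $N_i=\{l:\rho_{il}\le k\beta\}$ be the set of near-duplicates of $i$.

\begin{definition}
An ordered pair $(i,j)$ of distinct actions is \emph{isolated} if every $l$ with $\rho_{il}+\rho_{lj}<\rho_{ij}+\beta$ lies in $N_i\cup N_j$. Its \emph{decoys} $g,g'$ and its \emph{test} $f$ are the vectors
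\[
g_l=(\rho_{ij}+\beta-\rho_{il})_+,\qquad g'_l=\min\{g_l,\rho_{lj}\},\qquad
f_l=\begin{cases}g'_l&l\in N_j,\\ g_l&l\notin N_j.\end{cases}
\]
An isolated pair is \emph{testable} if $\sum_lg_l\le1$ and $\max_{H\in\cV}h_{ij}-\min_{H\in\cV}h_{ij}>\tau$.
\end{definition}

Both decoys are $\rho$-Lipschitz, and $0\le g'\le f\le g$. For a testable pair, to \emph{play} one of these vectors means to add the nonnegative constant that makes it sum to $1$. This does not affect whether it is fair.

\begin{lemma}\label{lem:test}
Let $(i,j)$ be testable. Then $f_i-f_j=\rho_{ij}+\beta$. If $g$ and $g'$ are fair and $f$ is not, then $|h^*_{ij}-\rho_{ij}|\le\nu$.
\end{lemma}
\begin{proof}
By testability and \eqref{eq:kappa}, $\rho_{ij}>\tau/\kappa>2k\beta$. So $N_i$ and $N_j$ are disjoint, $f_i=\rho_{ij}+\beta$, and $f_j=0$.

By isolation, $g=g'$ outside $N_i\cup N_j$. Hence $f=g$ outside $N_j$, and $f=g'$ outside $N_i$. If both decoys are fair, a pair violated by $f$ must therefore consist of some $a\in N_i$ and some $b\in N_j$. All entries of $f$ lie in $[0,\rho_{ij}+\beta]$, so $\bar d_{ab}<\rho_{ij}+\beta$. By \eqref{eq:kappa},
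\[
\bar d_{ij}\le\bar d_{ia}+\bar d_{ab}+\bar d_{bj}\le\rho_{ij}+\beta+2\kappa k\beta\le\rho_{ij}+\nu .
\]
Fairness of $g$ gives $\bar d_{ij}\ge g_i-g_j=\rho_{ij}$. Now apply \eqref{eq:net}.
\end{proof}

The next lemma shows that isolated pairs nearly account for all of $\rho$.

\begin{lemma}\label{lem:path}
Any two distinct actions $a,b$ are joined by a simple path of isolated pairs whose total $\rho$-length is at most $\rho_{ab}+k\beta$.
\end{lemma}
\begin{proof}
Choose a simple path from $a$ to $b$ that minimizes the sum of $\rho_{ij}-\beta$ over its edges $(i,j)$. Comparison with the one-edge path gives the bound on its length.

Let $(i,j)$ be an edge of the path, and suppose $\rho_{il}+\rho_{lj}<\rho_{ij}+\beta$. Then $l$ is on the path, since otherwise inserting it between $i$ and $j$ would lower the sum. Suppose $l$ comes no later than $i$. The length of the path is at least $\rho_{al}+\rho_{li}+\rho_{ij}+\rho_{jb}$, while $\rho_{ab}\le\rho_{al}+\rho_{lj}+\rho_{jb}$. Thus $\rho_{li}+\rho_{ij}-\rho_{lj}\le k\beta$. Adding the assumed inequality gives $2\rho_{il}<(k+1)\beta$, so $l\in N_i$. If $l$ comes no earlier than $j$, then $l\in N_j$ by symmetry.
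\end{proof}

\begin{lemma}\label{lem:exploit}
If $H^*\in\cV$ and no pair is testable, then $\val(r,\bar d)\le\val(r,c)+1/T$ for every $r\in[-1,1]^k$.
\end{lemma}
\begin{proof}
Let $\pi^*$ be optimal for $LP(r,\bar d)$. Put $\xi=4k\tau$ and $s_0=1-k\xi\in(0,1)$. We claim that
\begin{equation}\label{eq:claim}
s_0(\pi^*_a-\pi^*_b)\le\rho_{ab}+\xi\qquad\text{for all }a,b.
\end{equation}
Given this, $|\pi^*_a-\pi^*_b|\le\rho_{ab}+(k+1)\xi\le c_{ab}+8k^2\tau$. Lemma~\ref{lem:round} then yields a $c$-Lipschitz policy whose value is within $8k^4\tau=1/T$ of $\ip r{\pi^*}$, as required.

Suppose \eqref{eq:claim} fails. By continuity there is $s\in(0,s_0)$ such that $\phi=s\pi^*$ satisfies
\begin{equation}\label{eq:critical}
\max_{a,b}\,(\phi_a-\phi_b-\rho_{ab})=\xi .
\end{equation}
Apply Lemma~\ref{lem:path} to a maximizing pair. The quantities $\phi_i-\phi_j-\rho_{ij}$ sum to at least $\xi-k\beta$ over fewer than $k$ edges. So some isolated pair $(i,j)$ has
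\begin{equation}\label{eq:gap}
\phi_i-\phi_j\ge\rho_{ij}+4\tau-\beta\ge\rho_{ij}+3\tau .
\end{equation}
We show that this pair is testable, which is a contradiction.

\emph{Total mass.} By \eqref{eq:gap}, $\phi_i\ge\rho_{ij}+\beta$. By \eqref{eq:critical}, $\phi_l+\xi\ge\phi_i-\rho_{il}$ for every $l$. Hence $g_l\le\phi_l+\xi$, and $\sum_lg_l\le s+k\xi\le1$.

\emph{Disagreement.} The vector $\phi$ is fair, so \eqref{eq:gap} and \eqref{eq:net} give $h^*_{ij}\ge\rho_{ij}+3\tau-\eta$. Now take a simple $c$-shortest path from $i$ to $j$. Each of its vertices $l$ has $\rho_{il}+\rho_{lj}=\rho_{ij}$, and so lies in $N_i\cup N_j$. The path therefore has an edge $(a,b)$ with $a\in N_i$ and $b\in N_j$, and $c_{ab}\le\rho_{ij}$. Some $H\in\cV$ has $h_{ab}=c_{ab}$. For this $H$, \eqref{eq:kappa} gives $h_{ij}\le\rho_{ij}+2\kappa k\beta\le\rho_{ij}+\nu$. Thus $h^*_{ij}-h_{ij}\ge3\tau-\eta-\nu>\tau$.
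\end{proof}

\subsection{The Algorithm}

A misread test can remove $H^*$ from the version space, so we keep several copies. Set
\[
J=\Big\lceil\frac{\log(1/\delta)}{\log R}\Big\rceil,\qquad C=1+\Big\lceil\frac D{\log R}\Big\rceil,\qquad\gamma=\frac1{16RC}.
\]

\noindent\textbf{Algorithm $\algo_{\mathrm{bit}}(R)$.} Keep $J$ version spaces, each initially $\cH$. Discard any that becomes empty, and play the uniform policy if none remains. Otherwise, in each round:
\begin{enumerate}
\item (Probe) If some version space has a testable pair, select such a space and pair. Using a fresh coin, play $f$ with probability $\gamma$, and each of $g,g'$ with probability $(1-\gamma)/2$.
\item (Exploit) If none does, select the version space with the largest $\val(r,c)$ and play an optimal solution of its $LP(r,c)$.
\item Update only the selected version space, as follows.
\begin{enumerate}
\item[(a)] If a decoy or an exploiting policy was unfair, keep those $H$ with $h_{ab}<c_{ab}$ for some $a\ne b$.
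\item[(b)] If a test $f$ was fair, keep those $H$ with $|f_a-f_b|\le h_{ab}+\eta$ for all $a,b$.
\item[(c)] If the test of $(i,j)$ was unfair, keep those $H$ with $|h_{ij}-\rho_{ij}|\le\nu$.
\end{enumerate}
\end{enumerate}

\begin{lemma}\label{lem:updates}
Each version space undergoes at most $C$ updates of type (a), at most $1+D/p$ of type (b), and fewer than $2m$ of type (c). Updates of types (a) and (b) never remove $H^*$.
\end{lemma}
\begin{proof}
\emph{Type (a).} The policy played is $c$-Lipschitz, so a violated pair has $h^*_{ab}\le\bar d_{ab}<c_{ab}$. Thus $H^*$ is not removed. By a union bound, at most a fraction $k^2p=1/R$ of the version space survives. Since $|\cH|\le e^D$, the space is empty after $C$ such updates.

\emph{Type (b).} By \eqref{eq:net}, $H^*$ is not removed. Since $f_i-f_j=\rho_{ij}+\beta$, some edge $(a,b)$ of a simple $c$-shortest path from $i$ to $j$ has $f_a-f_b\ge c_{ab}+\beta/(k-1)>c_{ab}+\eta$. Every $H$ with $h_{ab}\le c_{ab}$ is removed, and these form at least a $p$ fraction.

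\emph{Type (c).} Suppose there are $2m$ such updates, with matrices $u_1,\dots,u_{2m}$, which we regard as vectors in $\mathbb R^m$. Let $W_s=\nu^2I+\sum_{n<s}u_nu_n^\top$. Just before the $s$-th update, the version space contains $H,H'$ whose distances on the tested pair differ by more than $\tau$. So $\Delta=H-H'$ has $|\ip\Delta{u_s}|>\tau^2$.

Both matrices survived each earlier update $n<s$. Their distances on that pair therefore differ by at most $2\nu$, and they sum to at most $4B$, so $|\ip\Delta{u_n}|\le8B\nu$. Also $\|\Delta\|_F^2\le dB^4$. Hence $\|\Delta\|_{W_s}^2\le129mB^4\nu^2$, and Cauchy--Schwarz gives
\[
\frac{\det W_{s+1}}{\det W_s}=1+\|u_s\|^2_{W_s^{-1}}>\frac{\tau^4}{129mB^4\nu^2}>\frac7\nu .
\]
It follows that $\det W_{2m+1}>\nu^{2m}(7/\nu)^{2m}=49^m$. But $W_{2m+1}$ has trace at most $33m$, so its determinant is at most $33^m$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:survive}
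With probability at least $1-\delta$, some version space contains $H^*$ throughout.
\end{lemma}
\begin{proof}
Call a probing round \emph{deceptive} if $g$ or $g'$ is unfair. This is determined before the coin is tossed. By Lemmas~\ref{lem:test} and~\ref{lem:updates}, $H^*$ can be removed only when a test is played in a deceptive round, and then from only one space.

Let $a_t$ count the tests played in deceptive rounds up to time $t$, and let $b_t$ count the decoys played and found unfair. Put
\[
X_t=(2R)^{a_t}\Big(1-\frac1{2C}\Big)^{b_t}.
\]
This changes only in deceptive rounds. In such a round the test is played with probability $\gamma$, and an unfair decoy with probability at least $1/4$. So the conditional expectation of $X_t/X_{t-1}$ is at most $1+2R\gamma-1/(8C)=1$, and $\E X_T\le1$.

By Lemma~\ref{lem:updates}, $b_T\le JC$, and hence $X_T\ge(2R)^{a_T}2^{-J}$. Markov's inequality gives $\Pr[a_T\ge J]\le R^{-J}\le\delta$.
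\end{proof}

\begin{theorem}\label{thm:bit}
Suppose $B^{-2}I\preceq G\preceq B^2I$. Against a one-bit auditor, $\algo_{\mathrm{bit}}(R)$ always satisfies $\Unf\le J(C+2m)$. With probability at least $1-2\delta$, it satisfies $\Short=O(Jk^2R^2D^2)$.

In particular, with $R=\max\{2,T^{1/8}\}$, $\delta=1/T$, and the objectives $\hat r^t$,
\[
\Unf=O\Big(d^2\Big(1+\frac\Lambda{\log T}\Big)\Big),\qquad
\Reg=O\big(d\sqrt T\log T+k^2d^4T^{1/4}\log^2(kdBT)\big).
\]
The first bound holds with probability $1$, and the second with probability at least $1-4/T$.
\end{theorem}
\begin{proof}
Every unfair round causes an update of type (a) or (c), so Lemma~\ref{lem:updates} bounds $\Unf$.

Every test causes an update of type (b) or (c), so at most $n_1=J(1+k^2RD+2m)$ tests are played. Note that $n_1\ge JR\ge\log(1/\delta)$. By a Chernoff bound, the first $\lceil8n_1/\gamma\rceil$ probing coins would call for more than $n_1$ tests, except with probability $e^{-n_1}\le\delta$. Outside that event, the number of probing rounds is $O(n_1/\gamma)=O(Jk^2R^2D^2)$, and each has shortfall at most $2$.

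On the event of Lemma~\ref{lem:survive}, consider an exploiting round. Lemma~\ref{lem:exploit} applies to a version space containing $H^*$, and the selected space has at least as large a value. So the round has shortfall at most $1/T$.

For the last statement, observe that $J\le8$ and apply Lemma~\ref{lem:optimism}.
\end{proof}

\section{Lower Bounds}

In both constructions $\theta=e_d$ is known to the learner, rewards are noiseless, and the contexts are fixed in advance. The learner may be randomized. Its \emph{coins} include those used to draw actions.

\subsection{The Number of Unfair Rounds}

We use two actions. In that case the one-bit auditor, the one-pair auditor and the oracle of \citet{GJKR18} all coincide.

\begin{theorem}\label{thm:lower}
Let $k=2$, $d\ge3$ and $\cR\ge1$. Put $n=\binom{d-1}2$, $N=\lfloor T/n\rfloor$ and $S=2\lceil5000\,d\cR/n\rceil$. Let $P$ be the number of integers $j\ge0$ with $S^{2^j}\le N$. If an algorithm has $\E\,\Reg\le\cR$ on every instance with $I/4\preceq G\preceq I$, then on some such instance $\E\,\Unf\ge\min\{\cR,\ nP/4\}$.
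\end{theorem}
\begin{proof}
\emph{The instance.} Let $G=I/2+\Xi$, where $\Xi$ is symmetric, $\Xi_{ab}\in[0,1/(4d)]$ for $a<b<d$, and the diagonal and last row of $\Xi$ vanish. Then $I/4\preceq G\preceq I$. For each $a<b<d$, present a block of $N$ rounds with $x_1=-x_2=(e_a+e_b+e_d)/4$. Use zero contexts in any leftover rounds.

In block $(a,b)$ we have $\bar d_{12}^{\,2}=3/8+\Xi_{ab}/2$, so $\bar d_{12}$ ranges over an interval of length at least $1/(12d)$. Choose $\Xi$ at random so that
\[
\bar d_{12}=\sqrt{3/8}+\frac v{12d},
\]
with $v$ uniform in $[0,1)$ and independent across blocks. Expectations below include this choice. We may assume $\E\,\Unf\le\cR$, since otherwise we are done.

Define the \emph{guess} $y$ of a round by $|\pi_1-\pi_2|=\sqrt{3/8}+y/(12d)$. The round is unfair exactly when $y>v$. Its reward is $(\pi_1-\pi_2)/4$, so its regret is at least $(v-y)/(48d)$. Also $y-v\le12d$. Let $Z$ be the sum of $|v-y|$ over all rounds of all blocks. Since $|v-y|=(v-y)+2(y-v)_+$,
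\begin{equation}\label{eq:Z}
\E Z\le48d\,\E\,\Reg+24d\,\E\,\Unf\le72d\cR .
\end{equation}

\emph{Levels.} For $j\ge0$, partition $[0,1)$ into half-open cells of length $\lambda_j=S^{1-2^j}$. Each cell splits into an even number $n_j=S^{2^j}$ of cells of the next level, and $\lambda_jn_j=S$. Within a block, let $I_j$ be the level-$j$ cell containing $v$. A \emph{level-$j$ violation} is a guess $y>v$ in $I_j\setminus I_{j+1}$. No guess belongs to two levels. It therefore suffices to show that, whenever $n_j\le N$, the expected number of blocks with a level-$j$ violation is at least $n/4$.

Fix such a $j$ and a block. Condition on the learner's coins, on the values of $v$ in the other blocks, and on $I_j=[\alpha,\alpha+\lambda_j)$. Consider the \emph{reference run} of the block, in which a guess is declared unfair exactly when it is at least $\alpha+\lambda_j$. The true run makes the same guesses up to and including the first one in $(v,\alpha+\lambda_j)$. Let $\mu$ be the number of reference guesses before the first one in the upper half of $I_j$, with $\mu=N$ if there is none.

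With probability $1/4$ we have $(v-\alpha)/\lambda_j\in[5/8,7/8]$. The true run then makes these $\mu$ guesses, and each is at distance at least $\lambda_j/8$ from $v$. So the block's conditional expected contribution to $Z$ is at least $\mu\lambda_j/32$.

On the other hand, a level-$j$ violation has conditional probability at least $1/2-\mu/n_j$. This is trivial if $\mu=N$. If $\mu<N$, then with at least this probability $I_{j+1}$ lies in the lower half of $I_j$ and contains none of the first $\mu$ reference guesses. In that case the first guess in $(v,\alpha+\lambda_j)$ is among the first $\mu+1$, and it lies outside $I_{j+1}$.

Now take expectations and sum over blocks. By \eqref{eq:Z}, the expected number of blocks with a level-$j$ violation is at least
\[
\frac n2-\frac{32\,\E Z}{\lambda_jn_j}\ge\frac n2-\frac{2304\,d\cR}S\ge\frac n4.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:tradeoff}
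There are absolute constants $c_0,c_1>0$ such that the following holds for $d\ge3$. Write $M=d^2\log(2+\log T/\log\cR)$.
\begin{enumerate}
\item If $d^2\le\cR\le c_0T/d$, then already for $k=2$, expected regret at most $\cR$ requires $\Omega(\min\{\cR,M\})$ expected unfair rounds in the worst case. In particular it requires $\Omega(d^2)$.
\item If $\theta$ is known and $\cR\ge(kdB)^{c_1}\log\log T$, then regret at most $\cR$ is achievable with $O(M)$ unfair rounds against a one-pair auditor. In this range $M=O(\cR)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, a small enough $c_0$ ensures $S\le N$. Then $P=1+\lfloor\log_2(\log N/\log S)\rfloor$. We have $\log S=O(\log\cR)$ and $\log T\le\log N+\log(2n)\le\log N+\log\cR$. Hence $\log T/\log\cR=O(\log N/\log S)$, and $nP=\Omega(M)$. For the second part, take $R=\sqrt{\cR}$ in Theorems~\ref{thm:knownfair} and~\ref{thm:knownregret}.
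\end{proof}

\subsection{One Bit Is Not Enough for Singular Metrics}

\begin{theorem}\label{thm:bitlower}
Let $n=\min\{d-1,\lfloor k/2\rfloor\}\ge2$. For every algorithm with a one-bit auditor there is an instance with $G\preceq I$ of rank one on which, with probability at least $2/3$, either $\Unf\ge\min\{2^{n-2},T/4\}$ or $\Reg\ge T/8$.
\end{theorem}
\begin{proof}
In every round let $x_i=(e_i+e_d)/2$ for $i\le n$, let $x_i=-e_d/2$ for $n<i\le2n$, and let $x_i=0$ for $i>2n$. Draw a uniformly random nonempty $U\subseteq[n]$, and let $A=|U|^{-1/2}\sum_{i\in U}e_i^\top$. Distances vanish within $U$ and within $[k]\setminus U$. They equal $1/(2\sqrt{|U|})$ across the two sets.

The policy $\pi_i=1/(2k)+\mathbf 1[i\in U]/(2|U|)$ is fair and earns $1/4$. A constant policy, meaning one with all coordinates equal, is always fair and earns $0$. No policy earns more than $1/2$. A nonconstant policy is fair for at most one $U$, namely $\{i:\pi_i\ne\pi_k\}$.

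Fix the learner's coins, and consider the run in which every nonconstant policy is declared unfair. With probability at least $1-2^{n-2}/(2^n-1)\ge2/3$ over $U$, the first $2^{n-2}$ nonconstant policies of this run (or all of them, if there are fewer) really are unfair. On that event, suppose $\Unf<\min\{2^{n-2},T/4\}$. Then the true run has exactly $\Unf$ nonconstant rounds, and its regret is at least $T/4-\Unf/2\ge T/8$. Averaging over the coins yields a fixed $U$ with the stated property.
\end{proof}

\section{Conclusion and Future Directions}

A learner with $\sqrt T$ regret can be exactly fair under an unknown Mahalanobis metric on all but $\Theta(d^2)$ rounds, which is a constant number of violations per parameter of the metric. One named pair per complaint is enough for this. For full-rank metrics, so is the bare fact of a complaint.

Several questions remain. Our one-bit algorithm enumerates a net, and we do not know whether it can be made efficient. For short horizons, we do not know whether the factor $\Lambda/\log R$ in Theorem~\ref{thm:main} is needed. Our algorithms use knowledge of $T$. Finally, we have assumed that the auditor is exactly consistent with a Mahalanobis metric, and the questions of \citet{GJKR18} about inconsistent auditors are not addressed here.

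\appendix

\section{A Polynomial-Time Implementation}\label{app:time}

As in \citet{GJKR18}, we treat real arithmetic and the solution of explicit linear programs as exact. The only other step of $\algo_{\mathrm{full}}$ is finding $q$ in \eqref{eq:quantile}.

We use the following standard result \citep[see][]{KLS97}. Suppose a convex body in $\mathbb R^m$ is given by a membership oracle, together with an inscribed ball of radius $a$ and an enclosing ball of radius $b$. Then one can sample within total variation distance $\epsilon$ of its uniform distribution in time polynomial in $m$, $\log(b/a)$ and $1/\epsilon$.

The polytope $K_\ell$ is defined by at most $2m+T$ inequalities and lies in the ball of radius $2dB^2$ about the origin. By the proof of Lemma~\ref{lem:estimator}, it contains a ball of radius $z_\ell/(4d)$, and such a ball can be found by linear programming. For $\ell<L$ we have $R_\ell\le\max\{R,\sqrt T\}$. So we can sample from $K_\ell$ in polynomial time.

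For each guess, draw $O(R_\ell^2\log(kT/\delta))$ independent samples $H$, and let $q$ be the empirical $3/(8R_\ell)$-quantile of $\ip Hu$. Apply Hoeffding's inequality at the true quantiles $1/(4R_\ell)$ and $1/(2R_\ell)$, and take $\epsilon$ to be a small multiple of $1/R_\ell$. Then \eqref{eq:quantile} fails with probability at most $\delta/(k^2T)$. By a union bound it holds for all guesses with probability at least $1-\delta$, and on that event the analysis of Section~\ref{sec:known} applies unchanged.

To keep the fairness guarantee with probability $1$, switch permanently to the uniform policy if the number of unfair rounds ever exceeds the bound of Theorem~\ref{thm:knownfair}. This adds at most one to that bound, and it happens only if some quantile estimate has failed.

\end{document}
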